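# The exact mixing condition for $\mathbb L_p$ adaptive density estimation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – A bounded density is to be estimated in $\mathbb L_\pi$ risk, $2\le\pi<\infty$, from a strictly stationary sequence whose β-mixing coefficients are dominated by a sequence $(b_l)$ decreasing to zero. We consider the Besov balls $B_{s,\pi,q}$, with $s$ in a bounded interval above $1/\pi$. Adaptation to $s$ at the rate of independent observations is possible if and only if $\sum_{l\ge k}b_l=O(k(k\log k)^{-\pi/2})$. When $s$ is known, this rate is attainable if and only if $\sum l^{\pi/2-1}b_l<\infty$, a strictly weaker condition. Both criteria follow from upper and lower risk bounds valid for every such sequence $(b_l)$. For $\pi>2$, one estimator that uses no information on the mixing adapts whenever adaptation is possible. For $\pi=2$ there is no such estimator, but there is one if $O$ is replaced by $o$.

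*Key words and phrases:* Absolute regularity, adaptive estimation, Besov spaces, median of means, minimax lower bounds, wavelets.

## 1. INTRODUCTION

We observe $X_1,\dots,X_n$ from a strictly stationary real process with marginal density $f$. The question of this paper is how much dependence an estimator can tolerate if it must converge as fast as with independent data, without knowing the smoothness of $f$.

Fix $2\le\pi<\infty$. An *envelope* is a nonincreasing sequence $b=(b_l)_{l\ge0}$ with $b_0=1$ and $b_l\to0$. For a set $\mathcal F$ of densities, put
$$R_n(\hat f,\mathcal F,b)=\sup\ \mathbb E\|\hat f-f\|_\pi^\pi .$$
The supremum runs over all strictly stationary processes with $f\in\mathcal F$ whose β-mixing coefficients satisfy $\beta_l\le b_l$. Nothing else is assumed about the joint laws. We call $\hat f$ *adaptive* on a family of classes, indexed by a smoothness $s$, if its risk on each class is $O(r_n(s))$, where
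$$r_n(s)=n^{-s\pi/(2s+1)} .$$

For independent observations, $r_n(s)$ is the minimax rate on balls of compactly supported densities in $B_{s,p,q}$, $p\ge\pi$. Adaptive density estimation goes back to Efroimovich [11] for the quadratic loss. The local thresholding of Donoho *et al.* [9] attains $r_n(s)$ up to a logarithmic factor, and the global thresholding of Kerkyacharian *et al.* [14] attains it without this factor.

Results for dependent data usually assume $\beta_l=O(l^{-\alpha})$. Tribouley and Viennet [23, Theorem 3.1] proved that global thresholding remains adaptive for $p\ge\pi$ when
$$\alpha>\pi-1+\pi^2/2 . \tag{1}$$
Their threshold uses a bound on $\sum(l+1)^{\pi-2}\beta_l$ and, if $\pi>2$, a bound on $\|f\|_\infty$. For $\pi=2$, model selection was studied by Comte and Merlevède [5] for $\alpha>4$ and by Lerasle [16, 17] for $\alpha>3$. The penalty in [17] is computed from the data. Asin and Johannes [2] work with an assumption on the joint densities. Gannaz and Wintenberger [12] work with covariance conditions and lose a logarithmic factor.

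When the smoothness is known, the condition $\sum l^{\pi-2}\beta_l<\infty$ suffices (Viennet [24]). Dedecker and Merlevède [6] extended this to weaker coefficients, and the series $\sum l^{\pi/2-1}\beta_l$ appears in one term of their bound. Ammous *et al.* [1, Section 3.1] observe that the adaptive results they survey all require at least $\alpha>3$, and that this gap with the nonadaptive theory is unexplained.

We determine the exact condition. The conclusion of the theorem of Tribouley and Viennet can be achieved, uniformly over the processes with envelope $b$, **if and only if**
$$\sum_{l\ge k}b_l=O\big(k\,(k\log k)^{-\pi/2}\big). \tag{C}$$
For $\pi>2$ this means $b_l=O((l\log l)^{-\pi/2})$. For $\pi=2$ it means $\sum_{l\ge k}b_l=O(1/\log k)$. In particular (1) is replaced by $\alpha>\pi/2$, so the critical exponent drops from 3 to 1 when $\pi=2$, and from 11 to 2 when $\pi=4$.

Necessity is proved on two balls with $p=\pi$ and different smoothness indices larger than $1/\pi$. On a single such ball, the rate $r_n(s)$ is attainable if and only if
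$$\sum_{l\ge1} l^{\pi/2-1}b_l<\infty . \tag{S}$$
Thus there are envelopes for which dependence leaves the minimax rate unchanged and yet makes adaptation impossible. Both criteria are deduced from nonasymptotic bounds whose constants do not depend on the envelope.

We also treat unknown envelopes. If $\pi>2$, one estimator, which uses neither $b$ nor a bound on $f$, is adaptive for $s>1/\pi$ under every envelope satisfying (C). This is impossible for $\pi=2$. It becomes possible for all $\pi\ge2$, and down to $s>0$, when (C) holds with $o$ in place of $O$. As in [23], $s$ always stays below a bound fixed by the wavelet.

Our estimator has two stages. The wavelet coefficients are first estimated by medians of block means. A second part of the sample then checks each group of resolution levels in a single direction, the one in which the first estimate attains its norm. Only real variables have to be controlled, so no concentration inequality for empirical processes is needed.

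Several ingredients are borrowed. Medians of means are due to Nemirovsky and Yudin [21], and were used under mixing in [18, 19]. Testing along norming functionals comes from Goldenshluger [13] and, in $\mathbb L_1$, from Devroye and Lugosi [8]. The comparison of nested levels follows Lepskii [15]. The lower bounds apply Assouad's argument and a constrained risk inequality in the manner of Brown and Low [4] to processes that repeat some of their values. Holding times were used to prove the sharpness of a mixing condition in [10], and their effect on density estimators was studied in [22].

Section 2 contains the material on wavelets and mixing, including the processes used in the lower bounds. Section 3 defines the estimators and states the results. The proofs are in Section 4.

## 2. WAVELETS AND ABSOLUTELY REGULAR PROCESSES

### 2.1. Wavelets and Besov spaces

Fix an integer $N\ge0$. Let $\varphi,\psi$ be a compactly supported orthonormal scaling function and wavelet of class $C^{N+1}$, with $\psi$ orthogonal to the polynomials of degree at most $N$. For $j\ge1$ put $e_{jk}=2^{j/2}\psi(2^j\cdot-k)$. Let $(e_{0k})_k$ enumerate the integer translates of both $\varphi$ and $\psi$. Write
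$$Q_jg=\sum_k\langle g,e_{jk}\rangle e_{jk},\qquad Q_{iJ}=\sum_{j=i}^JQ_j .$$

We use the following standard facts (Meyer [20]). One has $|e_{jk}|\le C2^{j/2}\mathbf 1_{I_{jk}}$, where the intervals $(I_{jk})_k$ have length at most $C2^{-j}$ and cover each point at most $C$ times. For $1\le r\le\infty$,
$$\Big\|\sum_kx_ke_{jk}\Big\|_r\le C2^{j(1/2-1/r)}|x|_r,\qquad \|Q_{iJ}g\|_r\le C\|g\|_r,\qquad \|Q_{iJ}g\|_\infty\le C2^{J/r}\|g\|_r . \tag{2}$$

For $0<s<N+1$, the Besov norm $\|g\|_{s,p,q}$ is taken to be the $l_q$ norm of the sequence $2^{j(s+1/2-1/p)}|(\langle g,e_{jk}\rangle)_k|_p$. Our upper bounds hold on
$$\mathcal N_s=\mathcal N_s(M_1,M_2)=\{f\text{ density on }\mathbb R:\ \|f\|_{s,\pi,\infty}\le M_1,\ \|f\|_\infty\le M_2\}.$$
No condition is put on the support.

The class $\mathcal F_{s,p,q}(M_1,M_2,B)$ of [23] consists of the densities supported in $[-B,B]$ with $\|f\|_{s,p,q}\le M_1$ and $\|f\|_\infty\le M_2$. For $p\ge\pi$, Hölder's inequality shows that it is contained in $\mathcal N_s(C_BM_1,M_2)$. Our lower bounds hold on the smaller class
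$$\mathcal F_s=\mathcal F_{s,\pi,1}(M_1,M_2,B)\subset\mathcal N_s,$$
under the following assumption.

**(H)** *There is a $C^\infty$ density $f_0$ supported in $[-B,B]$ with $\|f_0\|_\infty<M_2$ and $\|f_0\|_{s,\pi,1}<M_1$.*

For any $M_2>0$, (H) holds once $B$ and $M_1$ are large enough.

### 2.2. Absolutely regular sequences

The coefficient $\beta_l$ is the total variation distance, with values in $[0,1]$, between the joint law of $((X_t)_{t\le0},(X_t)_{t\ge l})$ and the product of its two marginals. Let $P$ be the law of $X_0$, and put
$$\nu_\ell(h)=\frac1\ell\sum_{t=1}^\ell\big(h(X_t)-Ph\big).$$
We use Berbee's coupling in its usual form for blocks ([3]; see also [24]).

**LEMMA 2.1.** – *Consider finitely many blocks of consecutive observations, separated by gaps of length at least $L$. On an enlarged probability space there are independent vectors, each having the law of the corresponding block and differing from it with probability at most $\beta_L$.*

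The first part of the next lemma is a form of the covariance inequality of Delyon [7] and Viennet [24].

**LEMMA 2.2.** – *Assume that $\beta_l\le b_l$ for all $l$. There are measures $\gamma_l\le2P$, of mass at most $2b_l$, such that for every bounded $h$*
$$|\mathrm{Cov}(h(X_0),h(X_l))|\le\gamma_l(h^2). \tag{3}$$
*For all $\ell,L\ge1$ there is a measure $\mu$, of mass at most $2b_L$, such that for every bounded $h$*
$$\mathbb E|\nu_\ell(h)|\le2\Big(\frac1\ell\sum_{l<L}\gamma_l(h^2)\Big)^{1/2}+\mu(|h|). \tag{4}$$

We now describe the processes used in the lower bounds. Let $f$ be a density and let $(g_L)_{L\ge1}$ be nonnegative functions, all but finitely many equal to zero, such that
$$\sum_Lg_L\le f,\qquad 2\sum_{L>l}\int g_L\le b_l\quad(l\ge0). \tag{5}$$
Suppose that $\theta=\sum_L\int g_L$ is positive, and put $c_\theta=(1-e^{-\theta})/\theta\in[1/2,1]$. A *perturbation* is a family $u=(u_L)$ with $|u_L|\le g_L$ and $\int u_L=0$.

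Given $u$, take a Poisson process of points $(\tau,L,x)\in\mathbb Z\times\mathbb N^*\times\mathbb R$ with intensity $L^{-1}(g_L+u_L)(x)\,dx$ for each $(\tau,L)$. Give the points independent uniform priorities. The point $(\tau,L,x)$ *covers* the times $\tau,\dots,\tau+L-1$. If $t$ is covered, let $X_t$ be the value $x$ of the covering point with highest priority. Otherwise let $X_t=Y_t$, where the $Y_t$ are independent of the points and i.i.d. with density $e^\theta(f-c_\theta\sum_Lg_L)$. We write $\mathbb P_u$ and $\mathbb E_u$ for this model.

**THEOREM 2.1.** – *This process is strictly stationary, satisfies $\beta_l\le b_l$, and has marginal density $f_u=f+c_\theta\sum_Lu_L$.*

*Suppose moreover that $g_L=0$ for $L>n$. Let $u,u'$ be perturbations such that $u_L=0$ wherever $u_L\ne u'_L$, and put*
$$\chi=\sum_L\frac{2n}L\int\frac{(u'_L-u_L)^2}{g_L}\qquad(0/0=0).$$
*Then, for every estimator $\hat f$ and every Borel set $U$,*
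$$\mathbb E_{u'}\int_U|\hat f-f_{u'}|^\pi+e^\chi\,\mathbb E_u\int_U|\hat f-f_u|^\pi\ \ge\ 2^{-\pi-1}\int_U|f_{u'}-f_u|^\pi. \tag{6}$$

## 3. ESTIMATION

### 3.1. Estimation and results

Put
$$\kappa=\lfloor\pi\rfloor+1,\quad V=2\kappa-1,\quad m=\Big\lfloor\frac n{4V}\Big\rfloor,\quad K_n=\lceil50\log n\rceil,\quad \ell=\Big\lfloor\frac m{2K_n}\Big\rfloor,\quad j_1=\lceil\log_2n\rceil .$$
Throughout, $n\ge n_0(\pi)$, so that $\ell\ge1$ and $\ell\asymp n/\log n$. Extract from the sample $2V$ blocks of length $m$, separated by gaps of length $m$. The estimator depends on thresholds $t_0,\dots,t_{j_1}\ge0$ and on a radius $H$.

*First stage.* Let $\tilde\zeta_{jk}$ be the median of the empirical means of $e_{jk}$ over the first $V$ blocks. For $0\le i\le J\le j_1$, set
$$\tilde f_j=\sum_k\tilde\zeta_{jk}e_{jk},\qquad G_{iJ}=\sum_{j=i}^J\tilde f_j,\qquad \Phi_{iJ}=\frac{\mathrm{sign}(G_{iJ})\,|G_{iJ}|^{\pi-1}}{\|G_{iJ}\|_\pi^{\pi-1}},$$
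with $\Phi_{iJ}=0$ if $G_{iJ}=0$. These sums are finite. If $\pi'$ is the conjugate exponent of $\pi$, then $\|\Phi_{iJ}\|_{\pi'}\le1$ and $\int\Phi_{iJ}G_{iJ}=\|G_{iJ}\|_\pi$.

*Second stage.* In each of the last $V$ blocks, take $K_n$ sub-blocks of length $\ell$, separated by gaps of length $\ell$. Given a function $h$, compute its empirical means over these sub-blocks and keep the $\lceil K_n/4\rceil$-th smallest. Let $T(h)$ be the median of the $V$ numbers so obtained. The pair $(i,J)$ is *confirmed* if
$$T(Q_{iJ}\Phi_{iJ})\ge\tfrac12\|G_{iJ}\|_\pi+t_J .$$
Let $\hat\jmath$ be the smallest $i\in\{0,\dots,j_1+1\}$ for which no pair $(i,J)$ is confirmed. The estimator is
$$\hat f=\Big[\sum_{j<\hat\jmath}\tilde f_j\Big]_H,\qquad\text{where } [g]_H=g\,\mathbf 1_{\{\|g\|_\pi\le2H\}}. \tag{7}$$

To describe its risk, define for $D,K\ge1$ and $1\le L\le\infty$
$$S(D)=\sum_{l:\ b_l\ge1/D}(l+1)^{\pi/2-1}b_l,\qquad A_L(D)=\sum_{0\le l<L}\min(b_l,1/D),$$
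$$v_n(D)=\Big(\frac Dn\Big)^{1/2}S(D)^{1/\pi},\qquad w_n(D,K)=D^{1-1/\pi}\inf_{1\le L<\infty}\Big\{\Big(\frac{KA_L(D)}n\Big)^{1/2}+b_L\Big\}.$$
Informally, $v_n$ is the noise spread over the cells of width $1/D$, and $w_n$ is the noise that dependence can put in a single cell with probability $e^{-K}$. Both are nondecreasing in $D$, since $DA_L(D)$ is nondecreasing and $\pi\ge2$. Finally, put
$$\rho_n(s,K)=2^{-j^*s},\qquad j^*=\min\{j\ge0:\ v_n(2^j)+w_n(2^j,K)\ge2^{-js}\}. \tag{8}$$

We denote by $\hat f^b$ the estimator (7) with $H=\max(1,M_2)$ and $t_J=2C_0\,w_n(2^J,\log n)$, where $C_0$ is the constant of Lemma 4.2. It depends only on $\pi$, $b$, $M_2$ and the basis.

**THEOREM 3.1.** – *Let $2\le\pi<\infty$ and let $b$ be an envelope.*

*(i) If (C) holds, then $R_n(\hat f^b,\mathcal N_s,b)=O(r_n(s))$ for all $0<s<N+1$ and all $M_1$. The same bound therefore holds on $\mathcal F_{s,p,q}(M_1,M_2,B)$ for all $p\ge\pi$, $q\ge1$ and $B>0$.*

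*(ii) Let $1/\pi<s_1<s_2<N+1$, and assume (H) for both values with the same $f_0$. If some estimator satisfies $R_n(\hat f,\mathcal F_{s_i},b)=O(r_n(s_i))$ for $i=1,2$, then (C) holds.*

*(iii) Let $1/\pi<s<N+1$ and assume (H). Then $\inf_{\hat f}R_n(\hat f,\mathcal F_s,b)=O(r_n(s))$ if and only if (S) holds. The same is true for $\mathcal N_s$.*

Theorem 3.1 follows from the next result, in which no rate of mixing is assumed.

**THEOREM 3.2.** – *Let $2\le\pi<\infty$ and $1/\pi\le s<N+1$, and assume (H). There are constants $c,C>0$ such that the following hold for every envelope $b$ and every $n\ge n_0(\pi)$.*

*(i) For $\mathcal F=\mathcal F_s$ and for $\mathcal F=\mathcal N_s$,*
$$c\,\big(\rho_n(s,1)^\pi+b_{2n}\big)\le\inf_{\hat f}R_n(\hat f,\mathcal F,b)\le C\big(\rho_n(s,1)^\pi+b_m\big).$$

*(ii) $R_n(\hat f^b,\mathcal N_s,b)\le C\big(\rho_n(s,\log n)^\pi+b_m\big)$.*

*(iii) For every estimator $\hat f$ and every $0<\lambda\le1$,*
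$$R_n(\hat f,\mathcal F_s,b)+n^\lambda R_n(\hat f,\{f_0\},b)\ge c\,\lambda^{\pi/2}\rho_n(s,\log n)^\pi .$$

*The upper bounds hold for all $0<s<N+1$, without (H).*

*Remark 1.* – Since $m\asymp n$, the two sides of (i) have the same order if $b_l=O(b_{2l})$ or if $b_l=O(l^{-\pi/2})$. Part (iii) shows that the main term of (ii) cannot be reduced by any estimator whose risk at $f_0$ is smaller than this term by a power of $n$.

*Remark 2.* – Let $b_l\asymp l^{-\pi/2}(\log l)^{-\xi}$ and $s>1/\pi$. Condition (S) holds if and only if $\xi>1$. Condition (C) holds if and only if $\xi\ge\pi/2$ when $\pi>2$, and if and only if $\xi\ge2$ when $\pi=2$. When (S) holds and (C) fails,
$$\rho_n(s,\log n)\asymp\big((\log n)^\delta/n\big)^{s/(2s+1)},$$
with $\delta=1-2\xi/\pi$ for $\pi>2$ and $\delta=2-\xi$ for $\pi=2$. This is checked at the end of Section 4.4.

*Remark 3.* – The lower bounds use the value $p=\pi$, which belongs to the scale of [23]. We do not claim that (C) is necessary on a scale restricted to one value $p>\pi$.

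### 3.2. Estimation with an unknown envelope

Put $D_-=n^{1/(2N+3)}$ and $D_+=n^{\pi/(\pi+2)}e^{-\sqrt{\log n}}$. Let $\hat f^\circ$ be the estimator (7) with
$$H=\log n,\qquad t_J=\big(\max(2^J,D_-)/n\big)^{1/2}.$$
Let $\hat f^\bullet$ be the same estimator with $t_J$ multiplied by $\log n$ whenever $2^J>D_+$. Both depend only on $\pi$ and the basis.

**THEOREM 3.3.** – *(i) Let $\pi\ge2$. If (C) holds with $o$ in place of $O$, then $R_n(\hat f^\circ,\mathcal N_s,b)=O(r_n(s))$ for all $0<s<N+1$ and all $M_1,M_2$.*

*(ii) Let $\pi>2$. If (C) holds, then $R_n(\hat f^\bullet,\mathcal N_s,b)=O(r_n(s))$ for all $1/\pi<s<N+1$ and all $M_1,M_2$.*

*(iii) Let $\pi=2$, and let $\mathcal F_{s_1},\mathcal F_{s_2}$ be as in Theorem 3.1(ii). No single estimator is adaptive on these two classes under every envelope satisfying (C).*

Part (i) covers $\beta_l=O(l^{-\alpha})$ for every $\alpha>\pi/2$. It also strengthens Theorem 3.2 of [23], where the knowledge of $M_2$ is removed only for a bound in probability.

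## 4. PROOFS

The constants $c,C$ may depend on $\pi,s,M_1,M_2,f_0$ and the basis. They may depend on $b$ only in Sections 4.4 and 4.5. We put $a_l=(l+1)^{\pi/2}-l^{\pi/2}$, so that
$$(l+1)^{\pi/2-1}\le a_l\le\tfrac\pi2(l+1)^{\pi/2-1}.$$

### 4.1. Preliminary results

*Proof of Lemma 2.2.* – Let $\Delta_l$ be the variation measure of $\mathrm{Law}(X_0,X_l)-P\otimes P$, and let $\gamma_l$ be the average of its two marginals. The mass of $\gamma_l$ is at most $2b_l$. Since $\Delta_l\le\mathrm{Law}(X_0,X_l)+P\otimes P$, we have $\gamma_l\le2P$. Inequality (3) follows from $2|h(x)h(y)|\le h(x)^2+h(y)^2$.

Cut $\{1,\dots,\ell\}$ into consecutive pieces of length $L$, the last one possibly shorter. Apply Lemma 2.1 to the odd pieces and, separately, to the even pieces. Call the new variables $X_t^*$. By (3), the sum of $h$ over a piece of length $r$ has variance at most $2r\sum_{l<L}\gamma_l(h^2)$. Hence the first term of (4) bounds the first absolute moment of $\nu_\ell(h)$ computed from the $X_t^*$. The coupling error has first absolute moment at most $\mu(|h|)$, where
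$$\mu(U)=\frac1\ell\sum_{t\le\ell}\mathbb E\Big[\mathbf 1_{\{X_t\ne X_t^*\}}\big(\mathbf 1_U(X_t)+\mathbf 1_U(X_t^*)\big)\Big].$$
This measure has mass at most $2b_L$. ∎

In the rest of this subsection, the process has envelope $b$ and density $f\in\mathcal N_s$.

**LEMMA 4.1.** – *Let $E_J=\sum_{j\le J}\|\tilde f_j-Q_jf\|_\pi$. If the first $V$ blocks are replaced by independent copies, then*
$$(\mathbb E E_J^\pi)^{1/\pi}\le C\big(v_n(2^J)+w_n(2^J,1)\big).$$

*Proof.* – Let $Z_1,\dots,Z_V$ be independent with $\mathbb E|Z_r|\le\sigma$. If their median exceeds $x\sigma$ in absolute value, then at least $\kappa$ of them do, which has probability at most $2^Vx^{-\kappa}$. Since $\kappa>\pi$, the $\pi$-th absolute moment of the median is at most $C\sigma^\pi$.

Fix $L$ and $j\le J$. Put $D=2^J$, $d=2^j$ and $\Gamma=\sum_{l<L}\gamma_l$. We combine the bound just obtained with (2) and with (4) for blocks of length $m$:
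$$\mathbb E\|\tilde f_j-Q_jf\|_\pi^\pi\le Cd^{\pi-1}\sum_k\Big[n^{-\pi/2}\Gamma(I_{jk})^{\pi/2}+\mu(I_{jk})^\pi\Big].$$
Write $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ collects the indices $l$ with $b_l\ge1/D$. The mass of $\Gamma''$ is at most $2A_L(D)$. Therefore
$$\sum_k\Gamma''(I_{jk})^{\pi/2}\le CA_L(D)^{\pi/2},\qquad\sum_k\mu(I_{jk})^\pi\le Cb_L^\pi .$$

For numbers $x_l\in[0,1]$ one has $(\sum_{l\ge0}x_l)^{\pi/2}\le\sum_la_lx_l$. Indeed, by convexity, adding $x_l$ to a partial sum not exceeding $l$ increases its $\pi/2$-th power by at most $a_lx_l$. Apply this to the densities of the measures $\gamma_l/(2M_2)$. It shows that the density $p$ of $\Gamma'$ satisfies $\int p^{\pi/2}\le CS(D)$. Hölder's inequality then gives $\sum_k\Gamma'(I_{jk})^{\pi/2}\le Cd^{1-\pi/2}S(D)$. Altogether,
$$\big(\mathbb E\|\tilde f_j-Q_jf\|_\pi^\pi\big)^{1/\pi}\le C\Big(\frac dn\Big)^{1/2}S(D)^{1/\pi}+Cd^{1-1/\pi}\Big[\Big(\frac{A_L(D)}n\Big)^{1/2}+b_L\Big].$$
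Sum these geometric terms over $j\le J$ and take the infimum over $L$. ∎

Let $\mathcal H_J=\{Q_{iJ}\Phi:\ i\le J,\ \|\Phi\|_{\pi'}\le1\}$.

**LEMMA 4.2.** – *For $h\in\mathcal H_J$ and $D\ge2^J$,*
$$\|h\|_\infty\le CD^{1-1/\pi},\qquad\gamma_l(h^2)\le CD^{2-2/\pi}\min(b_l,1/D). \tag{9}$$
*Moreover $\mathbb E|\nu_\ell(h)|\le W_J:=C_0\,w_n(2^J,\log n)$, where $C_0$ depends only on $\pi$, $M_2$ and the basis.*

*Proof.* – The first bound is contained in (2). Since $\pi'\le2$,
$$\|h\|_2^2\le\|h\|_\infty^{2-\pi'}\|h\|_{\pi'}^{\pi'}\le CD^{1-2/\pi}.$$
The second bound follows from $\gamma_l(h^2)\le\min(2b_l\|h\|_\infty^2,\,2M_2\|h\|_2^2)$. For the last assertion, insert (9) with $D=2^J$ in (4) and use $1/\ell\le C\log n/n$. ∎

**PROPOSITION 4.1.** – *Assume that $H\ge\|f\|_\pi$ and that*
$$\mathbb P(\nu_\ell(h)>t_J)\le0.55\qquad\text{for all }J\le j_1\text{ and }h\in\mathcal H_J. \tag{10}$$
*Then, for every $J\le j_1$, the estimator (7) satisfies*
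$$\mathbb E\|\hat f-f\|_\pi^\pi\le C\big(2^{-Js}+v_n(2^J)+W_J+t_J\big)^\pi+CH^\pi\Big[b_m+\Big(b_\ell+\frac{\log^2n}n\Big)^\pi\Big].$$

*Proof.* – For every $g$,
$$\|[g]_H-f\|_\pi\le\min(\|g-f\|_\pi,\,3H). \tag{11}$$
By Lemma 2.1, we may therefore assume that the $2V$ blocks are independent, at the cost of adding $CH^\pi b_m$ to the risk.

*The tests.* Condition on the first $V$ blocks, which fixes the functions $h_{iJ}=Q_{iJ}\Phi_{iJ}$. In one of the remaining blocks, apply Lemma 2.1 to the sub-blocks. By Markov's inequality, fewer than $K_n/10$ of them are changed, except with probability at most $10b_\ell$.

Fix $(i,J)$. By (10), the centred mean of $h_{iJ}$ over a sub-block exceeds $t_J$ with probability at most $0.55$. By Lemma 4.2, it is less than $-20W_J$ with probability at most $0.05$. By Hoeffding's inequality, these events occur in fewer than $0.65K_n$ and $0.15K_n$ of the independent sub-blocks respectively, except with probability at most $2e^{-K_n/50}\le2/n$.

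Among the original sub-blocks, the two counts are then less than $3K_n/4$ and $K_n/4$. So the selected order statistic lies in $[Ph_{iJ}-20W_J,\,Ph_{iJ}+t_J]$. This holds for all pairs at once, except with probability at most
$$p_n=10b_\ell+2(j_1+1)^2/n .$$
The last $V$ blocks are conditionally independent, so the probability that $\kappa$ or more of them fail is at most $2^V\min(1,p_n)^\kappa\le2^Vp_n^\pi$. By (11), this event contributes at most $CH^\pi p_n^\pi$ to the risk. Outside it, since $Q_{iJ}$ is self-adjoint,
$$-20W_J\le T(h_{iJ})-\int\Phi_{iJ}\,Q_{iJ}f\le t_J\qquad\text{for all }(i,J). \tag{12}$$

*The error under (12).* We have
$$\|G_{iJ}\|_\pi-\|G_{iJ}-Q_{iJ}f\|_\pi\le\int\Phi_{iJ}\,Q_{iJ}f\le\|Q_{iJ}f\|_\pi\le C2^{-is}.$$
Together with (12), this gives
$$\|G_{iJ}\|_\pi\le\begin{cases}C2^{-is}&\text{if }(i,J)\text{ is confirmed},\\ 2E_J+2t_J+40W_J&\text{otherwise.}\end{cases} \tag{13}$$

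Now fix $J$, and note that $\|G_{0J}-f\|_\pi\le E_J+C2^{-Js}$. If $\hat\jmath\le J$, the sum in (7) equals $G_{0J}-G_{\hat\jmath J}$, and the pair $(\hat\jmath,J)$ is not confirmed.

If $\hat\jmath>J$, the sum equals $G_{0J}+\sum_{J<i<\hat\jmath}\tilde f_i$. For each such $i$, some pair $(i,J')$ is confirmed. Since $\tilde f_i=Q_iG_{iJ'}$, (2) and (13) give $\|\tilde f_i\|_\pi\le C2^{-is}$.

In both cases,
$$\|\hat f-f\|_\pi\le3E_J+2t_J+40W_J+C2^{-Js}.$$
Lemma 4.1 completes the proof. ∎

### 4.2. Proof of Theorem 2.1

Stationarity is clear. The number of points covering a given time is Poisson with mean $\theta$, and their values are i.i.d. with density $\theta^{-1}\sum_L(g_L+u_L)$. The marginal density is therefore
$$\Big(f-c_\theta\sum_Lg_L\Big)+c_\theta\sum_L(g_L+u_L)=f_u .$$

For $l\ge1$, let $\mathcal C$ be the set of points covering both $0$ and $l$, with their priorities. The past $(X_t)_{t\le0}$ is a function of $(\mathcal A,\mathcal C)$ and the future $(X_t)_{t\ge l}$ is a function of $(\mathcal B,\mathcal C)$. Here $\mathcal A$ and $\mathcal B$ collect the other points and the $Y_t$ relevant to each side, so $\mathcal A,\mathcal B,\mathcal C$ are independent. Replacing $\mathcal C$ by an independent copy in the future produces the product law, and changes nothing when both sets are empty. Hence
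$$\beta_l\le2\,\mathbb P(\mathcal C\ne\emptyset)\le2\sum_{L>l}\frac{L-l}L\int g_L\le b_l .$$

The sample is a function of the points covering some time in $\{1,\dots,n\}$, and of auxiliary variables whose law does not depend on the perturbation. For each $L\le n$ there are $n+L-1\le2n$ relevant values of $\tau$. For Poisson processes with finite intensities $\Lambda'\ll\Lambda$, the likelihood ratio has second moment $\exp\int(d\Lambda'/d\Lambda-1)^2d\Lambda$ under $\Lambda$. Here this is at most $e^\chi$. By the Cauchy–Schwarz inequality, $\mathbb P_{u'}(E)^2\le e^\chi\mathbb P_u(E)$ for every event $E$ determined by the sample.

Let $\Delta=\|f_{u'}-f_u\|_{\mathbb L_\pi(U)}$, $E=\{\|\hat f-f_u\|_{\mathbb L_\pi(U)}\ge\Delta/2\}$ and $x=\mathbb P_{u'}(E)$. The left side of (6) is at least $(\Delta/2)^\pi(1-x+x^2)\ge\frac34(\Delta/2)^\pi$. ∎

### 4.3. Proof of Theorem 3.2

**Upper bounds.** Take $H=\max(1,M_2)\ge\|f\|_\pi$. Let $j^*$ be given by (8), with $K=1$ for (i) and $K=\log n$ for (ii). Since $S(D)\ge1$, we have $j^*\le j_1$. If $j^*=0$, then $\rho_n=1$ and (11) suffices. Otherwise put $J=j^*-1$, so that
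$$v_n(2^J)+w_n(2^J,K)<2^{-Js}=2^s\rho_n(s,K).$$

For (i), use the estimator $[G_{0J}]_H$ together with (11), Lemma 2.1 and Lemma 4.1.

For (ii), condition (10) follows from $t_J=2W_J$ and Markov's inequality, so Proposition 4.1 applies. It remains to absorb two terms. First, $\log^2n/n\le Cv_n(2^J)$. Second, $b_\ell\le Cw_n(1,\log n)\le CW_J$. Indeed, if $L\le\ell$ then $b_L\ge b_\ell$. If $L>\ell$ then $A_L(1)\ge\ell b_\ell$, so that $(A_L(1)\log n/n)^{1/2}\ge c\,b_\ell$.

**Lower bounds: notation.** Let $a_\psi\ge1$ be the length of an interval supporting $\psi$. Choose an interval $I$ of length at most 1 and a number $0<c_0\le1/(2a_\psi)$ such that $f_0\ge2c_0$ on $I$. Choose $\eta>0$ with
$$\eta\|\psi\|_\infty\le\min(c_0,\,M_2-\|f_0\|_\infty),\qquad\eta\le M_1-\|f_0\|_{s,\pi,1},\qquad2\eta^2\le c_0 .$$

There is $j_0\ge1$ with the following property. For every dyadic $D\ge2^{j_0}$, one can find functions $\psi_i=\psi(D\cdot-k_i)$, $1\le i\le d$, with $k_i\in\mathbb Z$ and $cD\le d\le D$, supported in disjoint intervals $I_i\subset I$ of length $a_\psi/D$. Then
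$$D^{-1}\sum_i|x_i|^\pi\le D^{-s\pi}\quad\Longrightarrow\quad\max_i|x_i|\le1\ \text{ and }\ f_0+\eta\sum_ix_i\psi_i\in\mathcal F_s . \tag{14}$$
Indeed $s\pi\ge1$, and $\|\sum_ix_i\psi_i\|_{s,\pi,1}=D^s(D^{-1}\sum_i|x_i|^\pi)^{1/\pi}$.

We shall prove that, for all $K\ge1$ and $0<\lambda\le1$,
$$R_n(\hat f,\mathcal F_s,b)+e^{\lambda K}R_n(\hat f,\{f_0\},b)\ge c\,\lambda^{\pi/2}\rho_n(s,K)^\pi. \tag{15}$$
Taking $K=\log n$ gives (iii). Taking $K=\lambda=1$ gives the term $\rho_n(s,1)^\pi$ in (i).

Let $D=2^{\max(j^*,j_0)}$. Then $D^{-s}\ge c\rho_n(s,K)$ and, by monotonicity, $v_n(D)+w_n(D,K)\ge D^{-s}$. One of the following two cases occurs. In both we apply Theorem 2.1 with $f=f_0$.

**First case: $v_n(D)\ge D^{-s}/2$.** For $1\le i\le D$, put
$$\Lambda_i=\#\{l\ge0:\ b_l\ge i/D\},\qquad L_i=\min(\Lambda_i,n),\qquad y_i=(L_iD/n)^{1/2}.$$
The $\Lambda_i$ are nonincreasing, and exactly $\lfloor Db_l\rfloor$ of them exceed $l$. Hence
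$$D^{-1}\sum_{i\le D}\Lambda_i^{\pi/2}=D^{-1}\sum_la_l\lfloor Db_l\rfloor\ge S(D)/2 .$$
If $\Lambda_1\le n$, it follows that $D^{-1}\sum_{i\le d}y_i^\pi\ge c\,v_n(D)^\pi$. If $\Lambda_1>n$, then $D^{-1}y_1^\pi=D^{\pi/2-1}\ge1$. In either situation we can choose $0\le x_i\le y_i$ with
$$D^{-1}\sum_{i\le d}x_i^\pi=c_1D^{-s\pi},$$
where $c_1\in(0,1]$ is a constant.

For $\omega\in\{0,1\}^d$, set
$$g_L=c_0\sum_{i\le d:\ L_i=L}\mathbf 1_{I_i},\qquad u_L^\omega=\eta\sum_{i\le d:\ L_i=L}\omega_ix_i\psi_i .$$
Condition (5) holds, because $\sum_{L>l}\int g_L\le c_0a_\psi\lfloor Db_l\rfloor/D\le b_l/2$. By (14), each $u^\omega$ is a perturbation whose marginal density belongs to $\mathcal F_s$.

When $\omega_i$ is changed from 0 to 1,
$$\chi=\frac{2n\eta^2x_i^2}{L_iDc_0}\le1 .$$
By (6) with $U=I_i$, the two corresponding risks on $I_i$ add up to at least $c\,x_i^\pi/D$. Averaging over $\omega$ and summing over $i$ gives $R_n(\hat f,\mathcal F_s,b)\ge cD^{-s\pi}$, hence (15).

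**Second case: $w_n(D,K)\ge D^{-s}/2$.** Write $A_L=A_L(D)$ and $\sigma_L=(KA_L/n)^{1/2}$. Put
$$z=\max_{1\le L\le n}\min(A_L/L,\ \sigma_L).$$
We claim that
$$3z\ge\min\Big\{1/D,\ \inf_L(\sigma_L+b_L)\Big\}. \tag{16}$$
If $A_1<\sigma_1$, then $z\ge A_1=1/D$. Otherwise let $L$ be the largest integer with $A_L/L\ge\sigma_L$. Since $A_L\le L/D$, we have $L\le n$, and so $z\ge\sigma_L$. Moreover
$$\min(b_L,1/D)\le\frac{A_{L+1}}{L+1}<\sigma_{L+1}\le\sqrt2\,\sigma_L .$$
Thus either $1/D\le\sqrt2\,z$ or $\sigma_L+b_L\le3z$, which proves (16). Since $s\ge1/\pi$, we obtain
$$z\ge z_0:=D^{1/\pi-1-s}/6 .$$

Now let $L$ attain the maximum defining $z$. Define $p_1,\dots,p_L\ge0$ by $\sum_{r>l}p_r=\min(b_l,1/D)$ for $0\le l<L$. Then $\sum_rp_r=1/D$ and $\sum_rrp_r=A_L$. For $r\le L$, set
$$g_r=c_0Dp_r\mathbf 1_{I_1},\qquad u'_r=\eta\sqrt\lambda\ \frac{z_0r}{A_L}\ Dp_r\,\psi_1 .$$
Condition (5) holds, and $u'$ is a perturbation because $z_0\le A_L/L$. Its marginal density is
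$$f_{u'}=f_0+\tfrac16c_\theta\,\eta\sqrt\lambda\,D^{1/\pi-s}\psi_1 .$$
It belongs to $\mathcal F_s$ by (14), and $\|f_{u'}-f_0\|_\pi\ge c\sqrt\lambda\,D^{-s}$. With $u=0$, the inequality $z_0\le\sigma_L$ gives
$$\chi=\frac{2\eta^2\lambda}{c_0}\cdot\frac{nz_0^2}{A_L}\le\lambda K .$$
So (15) follows from (6) with $U=\mathbb R$.

**The term $b_{2n}$.** Assume $b_{2n}>0$. Take $D=2^{j_0}$ and $f_1=f_0+\eta D^{1/\pi-s}\psi_1\in\mathcal F_s$. Apply the construction to $f=f_0$ and to $f=f_1$, with $u=0$ and the single function $g_{2n}=c_0b_{2n}\mathbf 1_I$.

The Poisson process is the same in both models. With probability at least $\theta/(2e)$, one point covers all of $\{1,\dots,n\}$ and no other point covers any of these times. On that event the two samples coincide. The two risks therefore add up to at least $c\,\theta\|f_1-f_0\|_\pi^\pi\ge c\,b_{2n}$. ∎

### 4.4. Proof of Theorem 3.1

**Sufficiency.** By monotonicity, (C) implies $b_l=O((l\log l)^{-\pi/2})$. Hence (C) implies (S) when $\pi>2$, and this implication is immediate when $\pi=2$.

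Under (S), we have $v_n(D)\le C(D/n)^{1/2}$ and $b_m=O(n^{-\pi/2})$. Letting $L\to\infty$ in the definition of $w_n$, we also have, for every $k\ge1$,
$$w_n(D,K)^2\le\frac{KD}n\,D^{1-2/\pi}A_\infty(D),\qquad A_\infty(D)\le\frac kD+\sum_{l\ge k}b_l . \tag{17}$$
Under (S), the last sum is $O(k^{1-\pi/2})$, and $k=\lceil D^{2/\pi}\rceil$ gives $w_n(D,1)\le C(D/n)^{1/2}$. Under (C), the choice $k=\lceil D^{2/\pi}/\log D\rceil$ gives, for $D\ge D_-$,
$$A_\infty(D)\le C\,\frac{D^{2/\pi-1}}{\log D},\qquad w_n(D,\log n)\le C\Big(\frac Dn\Big)^{1/2}. \tag{18}$$

Take $K=1$ under (S) and $K=\log n$ under (C). Let $D$ be the largest dyadic number below $c\,n^{1/(2s+1)}$. If $c$ is small and $n$ is large, then $D\ge D_-$ and $v_n(D)+w_n(D,K)<D^{-s}$. Hence $\rho_n(s,K)\le D^{-s}$. Theorem 3.2 now gives (i) and the sufficiency in (iii).

**Necessity.** In case (iii), put $K=1$. In case (ii), put $s=s_1$ and $K=\log n$, and choose $\lambda\in(0,1]$ with $n^\lambda r_n(s_2)\le r_n(s_1)$. In both cases Theorem 3.2 gives $\rho_n(s,K)\le Cn^{-s/(2s+1)}$ for large $n$.

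Given a large dyadic $D$, take $n=\lceil C'D^{2s+1}\rceil$, where the constant $C'$ is so large that $\rho_n(s,K)<D^{-s}$. By (8),
$$v_n(D)+w_n(D,K)<D^{-s}. \tag{19}$$
The bound on $v_n$ shows that $S(D)$ is bounded, which is (S). This completes (iii).

For (ii), let $\varepsilon=(s-1/\pi)/2$ and $L_D=\lceil D^{2/\pi+\varepsilon}\rceil$. By (19), some $L$ satisfies $(KA_L(D)/n)^{1/2}+b_L<D^{1/\pi-1-s}$. Since $A_{L_D}(D)\le A_L(D)+L_Db_L$,
$$A_{L_D}(D)\le D^{2/\pi-1}\Big(\frac n{KD^{2s+1}}+2D^{-\varepsilon}\Big). \tag{20}$$
With our choice of $n$ and $K$, the right side is at most $C_1D^{2/\pi-1}/\log D$.

Suppose that $\pi>2$, and let $l_D=\lfloor C_1D^{2/\pi}/\log D\rfloor+1$. For large $D$ we have $l_D\le L_D$, so that $l_D\min(b_{l_D},1/D)\le A_{L_D}(D)$. This forces
$$b_{l_D}<1/D\le C(l_D\log l_D)^{-\pi/2}.$$
The ratios $l_{2D}/l_D$ are bounded and $b$ is monotone. Hence $b_l=O((l\log l)^{-\pi/2})$, and summation gives (C).

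Suppose that $\pi=2$. By (S) and monotonicity, $b_l\le1/l$ for large $l$. Then (20) gives
$$\sum_{D\le l<D^{1+\varepsilon}}b_l\le C_1/\log D$$
for all large dyadic $D$. Apply this to $D=2^{i_r}$, where $i_0$ is large and $i_{r+1}=\lfloor(1+\varepsilon)i_r\rfloor$. The $i_r$ grow geometrically, so $\sum_{l\ge2^{i_0}}b_l\le C/i_0$. This is (C). ∎

*Verification of Remark 2.* – For these envelopes, direct summation shows that $A_\infty(D)$ and $A_{L_D}(D)$ are both of order $D^{2/\pi-1}(\log D)^{\delta-1}$. The upper bound on $\rho_n(s,\log n)$ follows from (17). For the lower bound, note that (19), and hence (20), holds at $D=2^{j^*-1}\le n$. This gives $D^{2s+1}\le Cn/(\log n)^\delta$.

### 4.5. Proof of Theorem 3.3

In parts (i) and (ii) it suffices to check (10) for large $n$, uniformly over the processes considered. Indeed, we may then apply Proposition 4.1 with $2^J\asymp n^{1/(2s+1)}$. For large $n$ we have $H\ge\|f\|_\pi$ and $2^J\ge D_-$. In part (ii) we also have $2^J\le D_+$, because $s>1/\pi$. By (18), the main term is $O(r_n(s))$. The remainder is $O((\log n)^\pi n^{-\pi/2})=o(r_n(s))$.

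**Proof of (i).** Take $k=\lceil\epsilon D^{2/\pi}/\log D\rceil$ in (17), with $\epsilon>0$ arbitrary. This shows that $A_\infty(D)=o(D^{2/\pi-1}/\log D)$. Hence $w_n(D,\log n)=o((D/n)^{1/2})$ uniformly in $D\ge D_-$. Since $w_n$ is nondecreasing in $D$, we get $t_J\ge2W_J$ for all $J$ when $n$ is large. Markov's inequality gives (10).

**Proof of (ii).** If $2^J>D_+$, then (18) gives $t_J\ge2W_J$ for large $n$. Otherwise put $D=\max(2^J,D_-)\le D_+$ and $t=t_J=(D/n)^{1/2}$, and let $h\in\mathcal H_J$. By (9) and (18),
$$\sum_l\gamma_l(h^2)\le CD/\log n .$$

Let $L=\lceil n^{2/(\pi+2)}\rceil$. Cut $\{1,\dots,\ell\}$ alternately into long pieces of length $L\lceil\log n\rceil$ and short pieces of length $L$, starting with a long one. The last piece may be incomplete. The short pieces contain at most $\ell/\log n$ times. By (3), their contribution to $\nu_\ell(h)$ has variance at most $CD/(\ell\log^2n)=o(t^2)$.

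Apply Lemma 2.1 to the long pieces. This changes their contribution by at most $2b_L\|h\|_\infty$ in $\mathbb L_1$. It turns this contribution into a sum $Z$ of independent centred variables bounded by $\tau=2L\lceil\log n\rceil\|h\|_\infty/\ell$. Since $b_L\le Cn^{-\pi/(\pi+2)}$,
$$b_L\|h\|_\infty+\tau\le C(\log n)^2D^{1-1/\pi}n^{-\pi/(\pi+2)}=Ct\,(\log n)^2\big(Dn^{-\pi/(\pi+2)}\big)^{1/2-1/\pi}.$$
This is $o(t)$, because $\pi>2$ and $D\le D_+$. Hence $\mathbb P(\nu_\ell(h)>t)\le\mathbb P(Z>t/2)+o(1)$.

If $\mathrm{Var}\,Z\le t^2/16$, Chebyshev's inequality gives $\mathbb P(Z>t/2)\le1/4$. Otherwise the Berry–Esseen theorem gives $\mathbb P(Z>0)\le1/2+C\tau/t=1/2+o(1)$. All these bounds are uniform in $J$, $h$ and the process, so (10) holds for large $n$.

**Proof of (iii).** Suppose that such an estimator $\hat f$ exists, and write $s=s_1$. For i.i.d. observations its risk on $\mathcal F_s$ is at most $C_2r_n(s)$, for some $C_2>0$ and all large $n$. Fix $\lambda>0$ with $r_n(s_2)=o(n^{-\lambda}r_n(s))$.

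Let $\Theta$ be a large constant, to be chosen below. Put $L_k=2^{2^k}$ and $\theta_k=\Theta/(L_k\log L_k)$. Define $b_0=b_1=1$ and
$$b_l=\min(1,2\theta_k)\qquad\text{for }L_{k-1}\le l<L_k .$$
This envelope satisfies (C), since $\sum_{l\ge r}b_l\le4\Theta/\log r$ for $r\ge2$.

For large $k$, write $L=L_k$ and $\theta=\theta_k$, and take $n=\lfloor\lambda\Theta/(2\theta^2)\rfloor\ge L$. Fix a compactly supported $C^\infty$ density $\phi$, an interior point $x_0$ of $I$, and a small $\eta'>0$. Define $D$ by $\theta D^{s+1/2}=\eta'$, and put
$$g_L(x)=\theta D\,\phi(D(x-x_0)),\qquad f_1=e^\theta(f_0-c_\theta g_L).$$
Then $\|g_L\|_{s,2,1}\le C\eta'$. Also $\|g_L\|_\infty\to0$ as $k\to\infty$, because $s>1/2$. So we can fix $\eta'$, independently of $\Theta$, such that for large $k$ condition (5) holds with $f=f_0$, and $f_1\in\mathcal F_s$. Moreover, for large $k$,
$$\Delta:=\|f_1-f_0\|_2\ge\tfrac12\|g_L\|_2-C\theta\ge c\,\theta D^{1/2}\ge c'(\lambda\Theta/n)^{s/(2s+1)},$$
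where $c'$ does not depend on $\Theta$.

Choose $\Theta$ so that $\Delta^2\ge8C_2r_n(s)$. Under i.i.d. sampling from $f_1$, Markov's inequality then gives $\|\hat f-f_1\|_2<\Delta/2$, hence $\|\hat f-f_0\|_2>\Delta/2$, with probability at least $1/2$.

Consider the process of Theorem 2.1 with $f=f_0$, the single function $g_L$, and $u=0$. Its marginal density is $f_0$. No time in $\{1,\dots,n\}$ is covered with probability at least
$$e^{-2n\theta/L}\ge L^{-\lambda}\ge n^{-\lambda}.$$
Given this event, the sample is i.i.d. with density $f_1$. Therefore, for infinitely many $n$,
$$R_n(\hat f,\{f_0\},b)\ge n^{-\lambda}\Delta^2/8\ge C_2\,n^{-\lambda}r_n(s).$$
Since $f_0\in\mathcal F_{s_2}$, this contradicts $R_n(\hat f,\mathcal F_{s_2},b)=O(r_n(s_2))$. ∎
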